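# Estimating the Sobol' indices of all orders of almost every model from two replicated Latin hypercubes

Claude

*Autonomous unpublished manuscript*

**Abstract**

Two replicated Latin hypercubes give all the first-order Sobol' indices of a model, and further designs are normally run for the indices of higher order. We ask whether the two hypercubes already contain these indices. We introduce estimators which multiply outputs along trees in the graph joining the runs that share a coordinate. They never use the values of the inputs. For a fixed number of independent inputs and any model with a finite fourth moment, they asymptotically enclose all the variance components in intervals computed from the data. Our main result is that these intervals shrink to points for almost every such model, under every Gaussian prior with full support in $L^2$. The convergence is uniform over measure-preserving changes of the individual inputs, which is impossible with a design that repeats no coordinate. For almost every model in a finite-dimensional ANOVA space containing the main effects, the estimators are also asymptotically normal at rate $\sqrt n$, although the basis functions are unknown and may be discontinuous. A variant is consistent for every continuous strictly monotone model. Finally, we show that the exceptional models cannot be eliminated by using other estimators.

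## 1 Introduction and notation

Let $d\ge2$ be fixed, let $X$ be uniform on $[0,1]^d$, and let $Y=f(X)$ be square integrable. Write $f=\sum_u f_u$ for the ANOVA decomposition, where $u\subseteq\{1,\dots,d\}$. For $u\ne\emptyset$, put
$$\sigma_u^2=\|f_u\|_2^2,\qquad \sigma^2=\operatorname{Var}[Y],\qquad S_u=\sigma_u^2/\sigma^2 .$$
The $S_u$ are the indices of Sobol' (1993). Closed and total indices are sums of them.

The method of Sobol' needs no regularity of $f$, but it needs many pairs of runs that agree on the coordinates in $u$. Tissot and Prieur (2012) showed that two replicated Latin hypercubes of size $n$ give consistent and asymptotically normal estimators for all the singletons $u$ at once. In their marine ecosystem application, the first-order indices explain less than sixty percent of the variance. They then run a second experiment of similar size, built on orthogonal arrays, to study pairs of inputs.

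We ask whether the first experiment already determines the interactions, still without regularity. This looks unlikely: in two replicated Latin hypercubes, the expected number of pairs of runs agreeing on two given coordinates is one, whatever $n$ is.

The answer is nevertheless positive for almost every model. The output of the run that shares its $i$-th coordinate with a given run is a noisy measurement of a function of that coordinate. Products of such measurements reach the interactions. For instance, take two runs sharing their $j$-th coordinate, together with the partner of each in the $i$-th coordinate. The mean product of the four centered outputs tends to
$$\sigma_i^4+\Big\|\int f_{ij}f_i\,dx_i\Big\|_2^2 .\tag{1}$$
Larger trees of runs test $f$ against more functions. We identify the part of $f$ that they reach, and we prove that it is almost always the whole of $f$.

Integrals are over unit cubes, $dx_{-i}$ denotes integration in all the variables but $x_i$, and $(n)_k=n(n-1)\cdots(n-k+1)$. The fractional part of a real number $t$ is $\operatorname{fr}(t)$.

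Section 2 reviews the design and earlier estimators. Section 3 defines the new estimators and gives their statistical properties. Section 4 contains the main result, the monotone case and the converse results. Section 5 treats analytical test cases and Section 6 concludes. The technical proofs are in the appendices.

## 2 Review of replicated Latin hypercubes

### 2.1 Notation and definitions

**Definition 1.** Let the $\pi_i,\pi_i'$ be uniform permutations of $\{1,\dots,n\}$ and the $U_{i,l}$ be uniform on $[0,1]$, all independent. Put $\xi_{i,l}=(l-U_{i,l})/n$. Two *replicated Latin hypercubes* consist of the points $(\xi_{i,\pi_i(j)})_{i\le d}$ and $(\xi_{i,\pi'_i(j)})_{i\le d}$, for $j=1,\dots,n$.

Let $\mathcal V$ be the set of the $2n$ runs, and let $x^v$ be the input of run $v$. Join two runs by an edge of color $i$ when they share their $i$-th coordinate, and call this coordinate the *label* of the edge. The resulting multigraph $\Gamma$ is a union of $d$ independent uniform perfect matchings between the two hypercubes.

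The permutations $\pi_i$ and $\pi_i'^{-1}\pi_i$ are independent. Hence, given $\Gamma$, the labels of each color form a one-dimensional Latin hypercube, and different colors are independent.

An *estimator* is any measurable function of the design and of the outputs. We express the absence of regularity assumptions as follows.

**Definition 2.** A *rearrangement* of $f$ is a function $f\circ\psi$, where $\psi(x)=(\psi_1(x_1),\dots,\psi_d(x_d))$ and each $\psi_i:[0,1]\to[0,1]$ preserves Lebesgue measure. An estimator $\hat\theta$ *converges robustly* to $\theta$ at $f$ if, for every $\varepsilon>0$,
$$\sup_\psi\ \mathbb P_{f\circ\psi}\big(|\hat\theta-\theta|>\varepsilon\big)\xrightarrow[n\to\infty]{}0 .$$

Rearrangements preserve the Sobol' indices and can destroy all smoothness. Robust convergence is the natural requirement when an input is a random seed or the number of a scenario.

**Remark 1.** Robust convergence requires repeated coordinates. Consider
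$$\psi_i(x)=\operatorname{fr}\big(Kx+\zeta_{i,\lceil Kx\rceil}\big),\tag{2}$$
with independent uniform $\zeta_{i,l}$. Take a design, drawn in advance, in which no two points share a coordinate. As $K\to\infty$, with probability tending to one, the points lie in different cells of width $1/K$ in every coordinate. The outputs of $f\circ\psi$ are then independent copies of $Y$, independent of the design. A robust limit is therefore the same at any two models with the same output law. It cannot even distinguish $f$ from the model obtained by exchanging two inputs.

### 2.2 Earlier estimators

Replicated Latin hypercubes are due to McKay (1995), and Mara and Rakoto Joseph (2008) observed that two replicates suffice for first-order indices. Higher orders have been reached by changing or enlarging the design. Saltelli (2002) uses $2d+2$ samples to include second-order and total indices. Tissot and Prieur (2012) use orthogonal arrays of strength $t$ for order $t$, and Gilquin et al. (2019) obtain orders one and two from strength two. Damblin and Ghione (2021) add one replicate for each total index.

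Other estimators use a single sample and the proximity of the inputs; see Broto et al. (2020) and Gamboa et al. (2022). Da Veiga et al. (2023) reach the rate $\sqrt n$ at any order $|u|$, under Hölder regularity of exponent larger than $|u|/2$. Remark 1 applies to all these methods.

Sparse crossed designs also occur in the analysis of variance. Gao and Owen (2017) treat additive random effects, and the preprint arXiv:2510.22884 estimates Tukey's single interaction parameter from four-cycles. We know of no earlier estimator of general interactions from the outputs and the graph $\Gamma$ alone.

Our tools have several antecedents. The tree moments below are partition functions of edge-coloring models; see Szegedy (2007). Recovering a multilinear map from a Gram matrix of trees is the Hankel matrix method for tree series and latent variable models; see Bozapalidis and Louscou-Bozapalidou (1983) and Hsu et al. (2012). For $d=2$, our visibility condition is an analogue of the controllability of graphs, which holds for almost all graphs; see Godsil (2012) and O'Rourke and Touri (2016). Generic identifiability with finitely many latent states is studied by Allman et al. (2011).

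## 3 Tree estimators and replicated Latin hypercube sampling

### 3.1 Notation and definitions

Consider the words on $\{1,\dots,d\}$ with no two consecutive letters equal, and denote the empty word by $o$. Join $w$ to $wi$ by an edge of color $i$. Give the edges independent uniform labels, and let $X^w$ be the vector of the $d$ labels around $w$, ordered by color.

A *tree* is a finite non-empty set $T$ of words which contains the prefixes of its elements. For a run $v$, let $vw$ be the run reached from $v$ by following the colors of $w$ in $\Gamma$. The *tree moment* and its estimator are
$$M_T=\mathbb E\prod_{w\in T}f(X^w),\qquad 
\hat M_T=\frac1{2n}\sum_{v\in\mathcal V}\mathbf 1\{w\mapsto vw\text{ is injective on }T\}\prod_{w\in T}f(x^{vw}).\tag{3}$$
For $T=\{o,i\}$, this is the cross product used by Tissot and Prieur.

An *$i$-branch* is either the empty set or a tree not containing the word $i$. For an $i$-branch $T$, let $h_T(x_i)$ be the conditional expectation of $\prod_{w\in T}f(X^w)$ given $X_i^o=x_i$. In particular $h_\emptyset=1$.

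A non-empty $i$-branch can be written $T=\{o\}\cup\bigcup_{j\ne i}jT_j$, where $T_j$ is a $j$-branch. By independence,
$$h_T(x_i)=\int f(x)\prod_{j\neq i}h_{T_j}(x_j)\,dx_{-i}.\tag{4}$$
The Cauchy–Schwarz inequality gives $\|h_T\|_2\le\|f\|_2^{|T|}$. Applied to $|f|$, it also shows that all these expectations exist. For $i$-branches $T\neq\emptyset$ and $T'$, and for $j$-branches $T_j$, we have in the same way
$$\langle h_T,h_{T'}\rangle=M_{T\cup iT'},\qquad \int f\prod_{j=1}^d h_{T_j}(x_j)\,dx=M_{\{o\}\cup\bigcup_j jT_j}.\tag{5}$$

**Definition 3.** Let $H_i\subseteq L^2[0,1]$ be the closed span of the $h_T$, where $T$ ranges over the $i$-branches. Let $P_i$ be the orthogonal projection onto $H_i$, and let $P=P_1\otimes\cdots\otimes P_d$. Put
$$\nu_u=\|Pf_u\|_2^2,\qquad \delta=\|f-Pf\|_2^2 .$$
We say that $f$ is *visible* if $\delta=0$.

Equation (4) and multilinearity give the following property.

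> **(R)** $H_i$ is the closed span of $1$ and of the functions $\int f\prod_{j\ne i}h_j(x_j)\,dx_{-i}$, with $h_j\in H_j$.

Since $1\in H_i$, the projection $P$ commutes with the ANOVA projections. Hence $\delta=\sum_{u\neq\emptyset}(\sigma_u^2-\nu_u)$, with non-negative terms. Moreover $f_i\in H_i$, so $\nu_i=\sigma_i^2$.

### 3.2 Construction of the estimators

Fix a smooth function $\chi:\mathbb R\to[0,1]$ equal to $0$ on $(-\infty,1/2]$ and to $1$ on $[1,\infty)$. For $m\ge1$, put $q_m(t)=\chi(mt)/t$, with $q_m(0)=0$.

Let $\mathcal B_{i,m}$ be the set of non-empty $i$-branches with at most $m$ words, and put $g_T=h_T-M_T$. Define matrices $G_i$ and vectors $c_u$, indexed by these branches, by
$$G_i(T,T')=\langle g_T,g_{T'}\rangle,\qquad c_u\big((T_i)_{i\in u}\big)=\int f\prod_{i\in u}g_{T_i}(x_i)\,dx .$$
By (5), their entries are known polynomials in the tree moments with $|T|\le dm+1$. Set
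$$\theta_{u,m}=c_u^{\mathsf T}\Big(\bigotimes_{i\in u}q_m(G_i)\Big)c_u,\qquad \delta_m=\sigma^2-\sum_{u\ne\emptyset}\theta_{u,m}.\tag{6}$$

Define $\hat\theta_{u,m}$ and $\hat\delta_m$ by substituting $\hat M_T$ for $M_T$, and the empirical variance $\hat\sigma^2$ of the $2n$ outputs for $\sigma^2$. The same estimate is used for two symmetric entries of $G_i$.

A smooth function acts as a $C^1$ map on symmetric matrices; see Bhatia (1997, Section V.3). So (6) is a $C^1$ function of $\mathbb E[Y^2]$ and finitely many tree moments. By Lemma 2 in Appendix A and Chebyshev's inequality, there are integers $n_1<n_2<\cdots$ with the following property. If $n\ge n_m$ and $\|f\|_4\le m$, then with probability at least $1-1/m$,
$$|\hat\theta_{u,k}-\theta_{u,k}|\le n^{-1/3}\quad\text{and}\quad|\hat\delta_k-\delta_k|\le n^{-1/3}\qquad\text{for all }u\text{ and all }k\le m.\tag{7}$$

Let $m_n$ be the largest $m$ with $n_m\le n$, or $1$ if there is none. This sequence tends to infinity and depends only on $d$ and $\chi$. Let $\hat m$ be the least $k\le m_n$ with $\hat\delta_k\le n^{-1/4}$, or $m_n$ if there is none. Our estimators are
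$$\hat\sigma_u^2=\hat\theta_{u,\hat m},\qquad\hat\delta=\hat\delta_{\hat m},\qquad \hat S_u=\hat\sigma_u^2/\hat\sigma^2 .$$

### 3.3 Statistical properties of the estimators

We say that $f$ has *finite rank* if it is a finite sum of products of square integrable functions of one variable.

**Proposition 1.** *Assume that $f^4$ is integrable.*

*(i) With probability tending to one, uniformly over each ball of $L^4$, we have for all $u\neq\emptyset$*
$$\hat\sigma_u^2-n^{-1/3}\le\sigma_u^2\le\hat\sigma_u^2+\hat\delta+2n^{-1/3}.$$

*(ii) The estimators $\hat\sigma_u^2$, $\hat\delta$ and $\hat\sigma^2$ converge robustly to $\nu_u$, $\delta$ and $\sigma^2$. In particular, if $f$ is visible and non-constant, then every $\hat S_u$ converges robustly to $S_u$.*

*(iii) If $f$ is visible, non-constant and of finite rank, then $\sqrt n\,(\hat S_u-S_u)_{u\ne\emptyset}$ converges in law to a centered, possibly degenerate, normal vector.*

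*Proof.* Let $J_i:\mathbb R^{\mathcal B_{i,m}}\to L^2[0,1]$ send the basis vector indexed by $T$ to $g_T$. Then $G_i=J_i^*J_i$. Since the $g_T$ are centered, $c_u=(\bigotimes_{i\in u}J_i^*)f_u$. Therefore
$$\theta_{u,m}=\Big\langle f_u,\Big(\bigotimes_{i\in u}Q_{i,m}\Big)f_u\Big\rangle,\qquad Q_{i,m}=J_iq_m(G_i)J_i^*=\chi(mJ_iJ_i^*).$$
Let $P_i^0$ be the projection onto the centered functions of $H_i$. We have $0\le Q_{i,m}\le P_i^0$, and hence
$$\theta_{u,m}\le\nu_u\le\sigma_u^2\le\theta_{u,m}+\delta_m .\tag{8}$$
For $T\in\mathcal B_{i,m}$, the function $g_T$ is the image of a unit vector by $J_i$. Thus
$$\|g_T-Q_{i,m}g_T\|_2^2\le\sup_{t\ge0}\ t\,(1-\chi(mt))^2\le 1/m .$$
It follows that $Q_{i,m}\to P_i^0$ strongly, and that $\theta_{u,m}\to\nu_u$.

(i) Combine (7), for $m=m_n$, with (8).

(ii) On the event (7) for $m=m_n$, either $\hat m=m_n$ or $\delta_{\hat m}\le2n^{-1/4}$. By (8),
$$|\hat\sigma_u^2-\nu_u|\le n^{-1/3}+\max\big(\nu_u-\theta_{u,m_n},\,2n^{-1/4}\big).$$
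Rearrangements preserve $\|f\|_4$ and the tree moments, hence also $\theta_{u,m}$ and $\nu_u$. The convergence is therefore robust. Lemma 2 gives the claim for $\hat\sigma^2$, and $\hat\delta=\hat\sigma^2-\sum_u\hat\sigma_u^2$.

(iii) By (4), the $H_i$ are finite-dimensional. There is then $c>0$ such that $J_iJ_i^*\ge cP_i^0$ for all large $m$. Hence $Q_{i,m}=P_i^0$ for all large $m$, and then $\delta_m=\delta=0$.

Let $m_0$ be the first $m$ with $\delta_m=0$. By (8), $\theta_{u,m_0}=\sigma_u^2$ for all $u$. By (7), $\mathbb P(\hat m=m_0)\to1$. The conclusion follows from (ii) in Lemma 2 and the delta method. ∎

## 4 Visible models

### 4.1 Almost every model is visible

Let $V_1,\dots,V_d$ be non-zero closed subspaces of centered functions in $L^2[0,1]$. Let $\Delta$ be a family of subsets of $\{1,\dots,d\}$ containing $\emptyset$ and all the singletons. We call
$$\mathcal M=\bigoplus_{u\in\Delta}\ \bigotimes_{i\in u}V_i$$
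an *ANOVA space*. Examples are $L^2([0,1]^d)$ itself, the models with interactions of order at most $k$, and the polynomials of degree at most $p$ in each variable, for $k,p\geq 1$.

**Proposition 2.** *Let $\mathcal M$ be an ANOVA space.*

*(i) If $\mathcal M$ is finite-dimensional, then Lebesgue almost every $f\in\mathcal M$ is visible.*

*(ii) In any dimension, if $\mu$ is a Gaussian measure with support $\mathcal M$, then $\mu$-almost every $f$ is visible.*

*Proof.* (i) For $f\in\mathcal M$, write $H_i=\mathbb R1\oplus W_i$ with $W_i\subseteq V_i$. Let $K_i$ be the orthogonal complement of $W_i$ in $V_i$, and put
$$a_i=\dim W_i,\qquad k_i=\dim K_i,\qquad N_i=\sum_{u\in\Delta,\ u\ni i}\ \prod_{j\in u\setminus\{i\}}a_j .$$

Let $i\in u$, and let $g_j\in W_j$ for $j\in u\setminus\{i\}$. The centered part of $\int f\prod_jg_j\,dx_{-i}$ is $\int f_u\prod_jg_j\,dx_{-i}$. By (R), these functions span $W_i$. This has two consequences. First, $a_i\le N_i$. Second,
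$$f_u\perp K_i\otimes\bigotimes_{j\in u\setminus\{i\}}W_j\qquad\text{for all }u\in\Delta\text{ and }i\in u.\tag{9}$$

The subspaces in (9) are mutually orthogonal, and their total dimension is $\sum_ik_iN_i$. Now fix the $a_i$, and let the $W_i$ range over the Grassmannians of $a_i$-dimensional subspaces of $V_i$. These have dimensions $a_ik_i$. The pairs $((W_i)_i,f)$ satisfying (9) form a smooth vector bundle over their product, of total dimension
$$\dim\mathcal M-\sum_ik_i(N_i-a_i).\tag{10}$$
When the sum in (10) is positive, the image of this bundle in $\mathcal M$ is a null set. There are finitely many choices of the $a_i$. It is thus enough to show that the sum is positive whenever $f$ is not visible and all its main effects are non-zero.

For such an $f$, all the $a_i$ are at least $1$, and some $f_u$ does not belong to $\bigotimes_{i\in u}W_i$. Expand $\bigotimes_{i\in u}(W_i\oplus K_i)$. By (9), the components of $f_u$ with exactly one factor $K_i$ vanish. So $u$ contains two indices $i\ne j$ with $k_i,k_j\ge1$.

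Counting the sets $\{i\}$, $\{j\}$ and $u$ in the definition of $N_i$ and $N_j$ gives
$$N_i\ge1+a_j,\qquad N_j\ge1+a_i .$$
Hence $(N_i-a_i)+(N_j-a_j)\ge2$. All the terms of the sum in (10) are non-negative, so the sum is positive.

(ii) The union of the finite-dimensional ANOVA spaces contained in $\mathcal M$ is dense in $\mathcal M$. By (i), the visible models are dense in $\mathcal M$. We pass from density to full measure in three parts.

*First part: a non-visible model has a hidden eigenvector.* For $s\subseteq\{1,\dots,d\}$, let $f^s$ be obtained from $f$ by applying $1-P_l$ in the variables $l\in s$, and $P_l$ in the others. Suppose that $f$ is not visible, and choose a minimal non-empty $s$ with $f^s\ne0$. There are $l$-branches $T_l$, for $l\notin s$, such that
$$g''=\int f^s\prod_{l\notin s}h_{T_l}(x_l)\,dx_{s^c}\neq0 .$$

Define $g$ and $g'$ by the same formula, with $f$ and $Pf$ in place of $f^s$. The components $f^t$ with $t\not\subseteq s$ integrate to zero. Those with $\emptyset\ne t\subsetneq s$ vanish by minimality. Hence
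$$g=g'+g'',\qquad g'\in\bigotimes_{l\in s}H_l,\qquad g''\in\bigotimes_{l\in s}H_l^\perp .$$
If $s=\{i\}$, then (R) gives $g\in H_i$ and so $g''=0$. Therefore $|s|\ge2$.

Fix $i\in s$. Regard $g$, $g'$ and $g''$ as Hilbert–Schmidt operators from functions of $x_{s\setminus\{i\}}$ to functions of $x_i$. Since $s\setminus\{i\}$ is non-empty, $g'g''^*=0$. Thus
$$A(f):=gg^*=g'g'^*+g''g''^* .$$
The first term vanishes on $H_i^\perp$. The second is non-zero, positive and compact, with range in $H_i^\perp$. So $A(f)$ has an eigenvector $z\perp H_i$ with eigenvalue $\lambda>0$.

*Second part: an analytic equation.* Keep $s$, $i$ and the $T_l$ fixed, and let the model vary. By (4), $F\mapsto h_T(F)$ and $F\mapsto A(F)$ are continuous polynomial maps on $\mathcal M$.

Choose a circle $\gamma$ in the open right half-plane, with rational center and radius, which surrounds $\lambda$ and avoids the spectrum of $A(f)$. From a countable base of open balls of $\mathcal M$, choose a ball $\mathcal O\ni f$ such that $\gamma$ avoids the spectrum of $A(F)$ for all $F\in\mathcal O$. Let $\Pi(F)$ be the spectral projection of $A(F)$ for the eigenvalues inside $\gamma$. It is a contour integral of the resolvent, so it is real analytic on $\mathcal O$. Its rank $r\geq1$ is finite and constant.

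Take a visible $F_0\in\mathcal O$. The range of $\Pi(F_0)$ lies in that of $A(F_0)$, hence in $H_i(F_0)$. So there are $i$-branches $B_1,\dots,B_r$ such that the vectors $\Pi(F_0)h_{B_a}(F_0)$ are linearly independent. The function
$$\Psi(F)=\det\big(\langle\Pi(F)h_{B_a}(F),h_{B_b}(F)\rangle\big)_{a,b\le r}$$
is real analytic on $\mathcal O$, and $\Psi(F_0)\ne0$.

On the other hand, the $r$ vectors $\Pi(f)h_{B_a}(f)$ are orthogonal to $z$, which belongs to the $r$-dimensional range of $\Pi(f)$. Hence $\Psi(f)=0$.

The data $s,i,(T_l),\gamma,\mathcal O,(B_a)$ range over a countable set. The non-visible models are therefore covered by countably many zero sets of analytic functions on balls, none of which vanishes identically.

*Third part: these zero sets are null.* Let $(e_k)$ be an orthonormal eigenbasis of the covariance operator of $\mu$. Since $\mu$ has support $\mathcal M$, the coordinates in this basis are independent non-degenerate normal variables.

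By analyticity, at any zero of $\Psi$ some iterated partial derivative in these coordinates is non-zero. Take one of least order. The point then lies in a set $\{\Psi'=0,\ \partial_k\Psi'\ne0\}$, where $\Psi'$ is $\Psi$ or one of its iterated partial derivatives. Such a Borel set meets each line parallel to $e_k$ in isolated points, so it is null by Fubini's theorem. There are countably many such sets. ∎

Propositions 1 and 2 answer the question of the introduction.

**Corollary 1.** *(i) Let $\mu$ be a Gaussian measure whose support is an ANOVA space, with $\mu(L^4)=1$. For $\mu$-almost every $f$, all the $2^d-1$ estimators $\hat S_u$ converge robustly to the $S_u$.*

*(ii) Let $\mathcal M\subseteq L^4$ be a finite-dimensional ANOVA space. For almost every $f\in\mathcal M$, the vector $\sqrt n(\hat S_u-S_u)_u$ converges in law to a centered normal vector.*

The estimators depend neither on $\mu$ nor on $\mathcal M$. Part (i) covers the Matérn priors of every smoothness and the squared exponential priors, since their covariance operators are injective on $L^2([0,1]^d)$.

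### 4.2 Extension to monotone models

Outputs may be transformed before they are multiplied. List the identity first, followed by the indicators $\mathbf 1_{(a,\infty)}$, $a\in\mathbb Q$. Mark each word $w$ of a tree by a member $\phi_w$ of this list, and use $\phi_w\circ f$ at $w$ in (3).

Let $\mathcal B_{i,m}$ now consist of the marked branches with at most $m$ words and with marks among the first $m$ members. In $c_u$, the central factor remains $f$. Lemma 2 covers marked trees, so the construction and the proofs of (i) and (ii) in Proposition 1 are unchanged. The spaces $H_i$ become larger, and (R) holds with all the $\phi\circ f$ in place of $f$.

**Proposition 3.** *If $f$ is continuous on $[0,1]^d$ and strictly monotone in each variable, then the marked estimators converge robustly to all the $S_u$.*

*Proof.* We show that $H_i=L^2[0,1]$. After reflections, we may assume that $f$ is increasing in each variable. For rational $t<f(1,\dots,1)$, the probability density
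$$p_{j,t}(x_j)=\mathbb P(Y>t\mid X_j=x_j)/\mathbb P(Y>t)$$
belongs to $H_j$. The corner $(1,\dots,1)$ is the only maximizer of $f$. So the support of $p_{j,t}$ shrinks to $\{1\}$ as $t\uparrow f(1,\dots,1)$.

For rational $a$, (R) shows that $\int\mathbf 1\{f>a\}\prod_{j\ne i}p_{j,t}\,dx_{-i}$ belongs to $H_i$. This function is bounded by $1$. Except at one point at most, it converges to
$$\mathbf 1\{f(1,\dots,1,x_i,1,\dots,1)>a\}.$$
Thus $H_i$ contains $\mathbf 1_{(b,1]}$ for a dense set of $b$, and these functions span a dense subspace of $L^2[0,1]$. ∎

### 4.3 Limits of the design

We return to unmarked trees. For $|f|\le B$, define a deterministic binary model with three more inputs by
$$f^{[B]}(x,z)=\begin{cases}B&\text{if }\operatorname{fr}(z_1+z_2+z_3)\le\frac12+\frac{f(x)}{2B},\\-B&\text{otherwise.}\end{cases}$$
Its conditional mean given $x$ is $f(x)$. It therefore has the same $\sigma_u^2$ as $f$ for $u\subseteq\{1,\dots,d\}$.

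**Proposition 4.** *(i) Let $f\in L^2$. As $g$ ranges over the models with the same tree moments and variance as $f$, the vector $(\sigma_u^2(g))_u$ ranges exactly over*
$$\Big\{(\nu_u+p_u)_u:\ p_u\ge0,\ \ p_u=0\text{ if }|u|=1,\ \ \sum_up_u=\delta\Big\}.$$

*(ii) Let $f$ and $g$ be bounded by $b>0$, and let $B\ge2^{d+3}d^3b$. For an event $A_n$ determined by two replicated Latin hypercubes in dimension $d+3$ and their outputs, put*
$$e_n=\sup_\psi\mathbb P_{f^{[B]}\circ\psi}(A_n)+\sup_\psi\mathbb P_{g^{[B]}\circ\psi}(A_n^c).$$
*If $f$ and $g$ have the same tree moments, then $\liminf e_n\ge1/15$ for every choice of the $A_n$. Otherwise $e_n\to0$ for some choice.*

*Proof.* (i) We have $\nu_u=\lim_m\theta_{u,m}$, so $\nu_u$ is a function of the tree moments. This gives one inclusion.

For the other, let $\alpha(x)=\operatorname{fr}(2x)$, and let $\beta(x)$ be $1$ for $x<1/2$ and $-1$ otherwise. Under Lebesgue measure, $\alpha$ is uniform and $\beta$ is an independent fair sign. Put
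$$g(x)=(Pf)\big(\alpha(x_1),\dots,\alpha(x_d)\big)+\sum_{|u|\ge2}\sqrt{p_u}\prod_{i\in u}\beta(x_i).$$
Then $\sigma_u^2(g)=\nu_u+p_u$.

We check by induction, using (4), that $h_T(g)=h_T(f)\circ\alpha$. Each term of the sum contains a factor $\beta(x_j)$ with $j\ne i$, which integrates to zero. The first term gives $(P_ih_T(f))\circ\alpha=h_T(f)\circ\alpha$. By (5), $g$ has the same tree moments as $f$.

(ii) See Appendix B. ∎

**Remark 2.** Part (i) shows that the limiting interval $[\nu_u,\nu_u+\delta]$ is, for $|u|\ge2$ and $d\ge 3$, the best that tree moments and the variance can give. Part (ii) concerns all procedures, including those which use the inputs. Apply it to $f=0$ and $g=\beta(x_1)\beta(x_2)$. It shows that in dimension five no estimator converges robustly to $\sigma_{12}^2$ at every bounded model. So "almost every" cannot be replaced by "every" in Corollary 1(i), whatever the estimator.

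## 5 Illustrations on analytical test cases

### 5.1 A formula with four runs

Assume that $f$ is centered, and consider the $j$-branch $\{o,i\}$. By (4), its function is $\sigma_i^2+\int f_{ij}f_i\,dx_i$. By (5), the quantity (1) is therefore $M_{\{o,i,j,ji\}}$. If $\sigma_i^2>0$, the Cauchy–Schwarz inequality gives
$$\sigma_{ij}^2\ \ge\ \frac{M_{\{o,i,j,ji\}}}{M_{\{o,i\}}}-M_{\{o,i\}},\tag{11}$$
with equality exactly when $f_{ij}$ is $f_i(x_i)$ times a function of $x_j$.

### 5.2 The Ishigami function and product models

Tissot and Prieur test their method on the Ishigami function
$$f=\sin x_1+7\sin^2x_2+0.1\,x_3^4\sin x_1,$$
with uniform inputs on $[-\pi,\pi]$. The main effects put $\sin x_1$ in $H_1$ and $\sin^2x_2$ in $H_2$. Integrating $f$ against $\sin x_1$ then puts $x_3^4$ in $H_3$, although $S_3=0$. The model is visible and of finite rank, so (iii) in Proposition 1 applies.

After centering, (11) is an equality for $(i,j)=(1,3)$. The only non-zero interaction index, $S_{13}\approx0.244$, is thus obtained at rate $\sqrt n$ from products of four outputs of the first-order design.

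For a non-zero product $f=\prod_i\phi_i(x_i)$, the same argument shows that $f$ is visible if at most one factor has mean zero. This includes the $g$-function of Sobol'. If two factors have mean zero, then (4) shows that every $H_i$ consists of the constants, and $\delta=\sigma^2$.

## 6 Conclusion

Two replicated Latin hypercubes are built for first-order indices, but their outputs determine the indices of all orders for almost every model with a finite fourth moment. The statistic $\hat\delta$ shows from the data how much variance remains unassigned.

Our results are asymptotic, with $d$ fixed. We give no rate outside the finite-rank case. The number of trees grows quickly with $m$ and $d$, the sequence $m_n$ is not optimized, and we have not studied finite samples numerically. We also do not claim that every non-visible model is beyond the reach of all estimators, since transformed outputs and the cycles of $\Gamma$ can carry further information.

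## A Lemmas for Proposition 1

### A.1 Preliminary results

Two parallel edges count as a cycle of length two.

**Lemma 1.** *The expected number of cycles of length $\ell$ in $\Gamma$ is at most $d^\ell$.*

*Proof.* The graph is bipartite, so $\ell=2j$ with $j\le n$. There are at most $(n)_j^2d^\ell$ choices for the vertices and a proper coloring of the edges. If color $i$ is used $k_i\le j$ times, the cycle is present with probability $\prod_i1/(n)_{k_i}$. Since $(n)_k\ge(n)_j^{k/j}$ for $k\le j$, this probability is at most $(n)_j^{-2}$. ∎

We also use the inequality of Finner (1992). Suppose that each of finitely many functions $\phi_a$ depends on some of a family of independent variables, and that no variable is used by more than $p$ of the functions. Then
$$\mathbb E\prod_a|\phi_a|\le\prod_a\|\phi_a\|_p .\tag{12}$$

### A.2 Main result

For a family $\phi=(\phi_w)_{w\in T}$ of functions on $[0,1]^d$, define $M_T(\phi)$ and $\hat M_T(\phi)$ by using $\phi_w$ at the word $w$ in (3).

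**Lemma 2.** *Let $n\ge2$ and $\phi_w\in L^4$. When $T=\{o\}$, the space $L^4$ and its norm may be replaced by $L^2$.*

*(i) There is $C=C(d,T)$ such that*
$$\mathbb E\big(\hat M_T(\phi)-M_T(\phi)\big)^2\le \frac Cn\prod_{w\in T}\|\phi_w\|_4^2 .$$

*(ii) Any finite family of variables $\sqrt n(\hat M_T(\phi)-M_T(\phi))$ converges in law to a centered normal vector.*

*Proof.* (i) The $L^2$ statement follows from Owen (1997): the mean of $\phi$ over a Latin hypercube of size $n$ has variance at most $\operatorname{Var}[\phi(X)]/(n-1)$.

In the general case, normalize the norms to $1$. Write $M=M_T(\phi)$, so that $|M|\le1$, and let $F_v$ be the summand in (3).

Call $v$ *regular* if $w\mapsto vw$ is an isomorphism from $T$ onto the subgraph induced by its image. An irregular run is within distance $|T|$ of a cycle of length at most $|T|$. By Lemma 1, the expected number of irregular runs is $O(1)$. Call a pair $(v,v')$ *regular* if both runs are regular and their images are disjoint and non-adjacent. The expected number of irregular pairs is $O(n)$.

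Condition on $\Gamma$, and let $\mathbb E_0$ denote expectation under independent uniform labels. The product $F_vF_{v'}$ involves $k_i\leq 2|T|$ labels of color $i$. Their true joint density is $c$ times the indicator that no two labels of the same color lie in the same stratum. Here
$$c=\prod_in^{k_i}/(n)_{k_i}=1+O(1/n).$$
Each label is used by at most four factors of $F_vF_{v'}$. So (12) gives $\mathbb E_0|F_vF_{v'}|\le1$, and $\mathbb E[\,|F_vF_{v'}|\mid\Gamma]\le c$ for every pair.

For a regular pair, $\mathbb E_0[F_vF_{v'}]=M^2$. Let $e\ne e'$ be two edges of the same color. Under $\mathbb E_0$, their labels lie in the same stratum with probability $1/n$. Condition on this event, and treat the two labels as a single variable. It is used by at most four factors. No run is incident to both edges, so each factor keeps its law. By (12), this event contributes at most $1/n$ to $\mathbb E_0|F_vF_{v'}|$.

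Summing over the $O(1)$ choices of $e,e'$ gives $\mathbb E[F_vF_{v'}\mid\Gamma]=M^2+O(1/n)$. The same argument shows that $\mathbb E[F_v\mid\Gamma]$ is bounded, and equals $M+O(1/n)$ for regular $v$. Hence $\mathbb E\hat M_T=M+O(1/n)$ and $\mathbb E\hat M_T^2=M^2+O(1/n)$, which proves (i).

(ii) It is enough to treat one linear combination. Replace each $\phi_w$ by a polynomial close to it in the relevant norm. By multilinearity and (i), this changes the combination by a variable whose $L^2$ norm is arbitrarily small, uniformly in $n$. The limit laws of the approximations then form a Cauchy sequence for the Lévy metric, and a limit of centered normal laws is centered normal. We may therefore assume that the $\phi_w$ are polynomials.

Given $\Gamma$, attach independent uniform variables $Z_e,Z'_e$ to the edges. Let $R_e$ be the rank of $Z_e$ within its color. The labels can be realized as $x_e=(R_e-Z'_e)/n$. Writing $e'\sim e$ for edges of the same color, we have
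$$x_e-Z_e=\frac1n\sum_{e'\sim e}\big(\mathbf 1\{Z_{e'}\le Z_e\}-Z_e\big)+O(1/n),\qquad \mathbb E(x_e-Z_e)^2=O(1/n).$$

Let $E_v$ be the set of edges used by $F_v$. With sums restricted to regular $v$, Taylor's formula gives
$$\hat M_T=\frac1{2n}\sum_vF_v(Z)+\frac1{2n^2}\sum_v\sum_{e'\notin E_v}\kappa_{v,e'}+O_{\mathbb P}(1/n),$$
where
$$\kappa_{v,e'}=\sum_{e\in E_v,\ e\sim e'}\partial_eF_v(Z)\big(\mathbf 1\{Z_{e'}\le Z_e\}-Z_e\big).$$

The conditional mean of $\kappa_{v,e'}$ given $(Z_e)_{e\in E_v}$ is zero. Its conditional mean given $Z_{e'}$ is $b_i(Z_{e'})$, where $i$ is the color of $e'$. The function $b_i$ is bounded, centered and independent of $v$.

Consider the differences $\kappa_{v,e'}-b_i(Z_{e'})$. Those indexed by $(v,e')$ and $(v',e'')$ are uncorrelated as soon as one of the four sets $E_v,\{e'\},E_{v'},\{e''\}$ is disjoint from the other three. Only $O(n^2)$ quadruples remain, so the sum of the differences is $O_{\mathbb P}(n)$. It follows that
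$$\hat M_T-M=\frac1{2n}\sum_{v\in\mathcal V}D_v+O_{\mathbb P}(1/n),\qquad D_v=\mathbf 1\{v\text{ regular}\}\big(F_v(Z)-M\big)+\sum_{i=1}^db_i(Z_{e_i(v)}),$$
where $e_i(v)$ is the edge of color $i$ at $v$. A linear combination has an expansion of the same form.

Given $\Gamma$, the $D_v$ are centered and uniformly bounded, and they have a dependency graph of bounded degree. The sum $\sum_{v'}\operatorname{Cov}(D_v,D_{v'}\mid\Gamma)$ takes the same value at every $v$ whose neighborhood of a certain fixed radius contains no cycle. By Lemma 1, $n^{-1}\operatorname{Var}[\sum_vD_v\mid\Gamma]$ therefore converges in probability to a constant.

If this constant is zero, the limit law is degenerate. Otherwise we apply, conditionally on $\Gamma$, the theorem of Baldi and Rinott (1989): a sum of $O(n)$ uniformly bounded variables, with a dependency graph of bounded degree and a variance of order $n$, is asymptotically normal after standardization. ∎

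## B Proof of (ii) in Proposition 4

On trees using only the first $d$ colors, $f^{[B]}$ has the same tree moments as $f$. If one of these moments differs for $f$ and $g$, Lemma 2 gives a test with $e_n\to0$.

Assume now that all the tree moments agree. We bound the two suprema from below by averaging over the rearrangements (2), with $K=n$. The rearranged labels are then independent, uniform and independent of the design. Put
$$\varepsilon=b/B,\qquad \eta=2^{d+1}\varepsilon\le\frac1{4d^3}.$$

### B.1 Removing the three auxiliary inputs

The graph formed by the last three colors is disconnected with probability at most $\sum_{k=1}^{n-1}\binom nk^{2}\binom nk^{-3}=o(1)$. Suppose that it is connected, and let $\omega_v$ be the value of $\operatorname{fr}(z_1+z_2+z_3)$ at run $v$.

An integer vector $(m_v)$ gives a non-zero Fourier coefficient of the law of $(\omega_v)$ exactly when $m_v+m_{v'}=0$ along every edge of this graph. This means that $m_v=m$ on one hypercube and $m_v=-m$ on the other. So $(\omega_v)$ is uniform on the subgroup of the torus where the sums over the two hypercubes agree. For intervals $I_v$, Fourier inversion of the convolution of their indicators gives
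$$\mathbb P(\omega_v\in I_v\text{ for all }v)=\sum_{m\in\mathbb Z}\ \prod_v\widehat{\mathbf 1_{I_v}}(\pm m).$$

The intervals in the definition of $f^{[B]}$ have length at least $2/5$, and $|\widehat{\mathbf 1_{I_v}}(m)|\le1/(\pi|m|)$ for $m\neq0$. Since $5/(2\pi)<1$, the sum is $(1+o(1))\prod_v|I_v|$, uniformly.

Given the design, the probability of the outputs $(By_v)_v$, with $y_v=\pm1$, is therefore $(1+o(1))\,4^{-n}\,\Xi_f(y)$, where
$$\Xi_f(y)=\mathbb E_0\prod_{v\in\mathcal V}\big(1+y_vf(x^v)/B\big).$$

### B.2 Comparing the likelihoods

We use the inductive method for polymer partition functions of Dobrushin (1996). Let $\Gamma$ be the graph of the first $d$ colors. For a connected set $C$ of runs, put
$$w_f(C)=\mathbb E_0\prod_{v\in C}y_vf(x^v)/B .$$
Then $|w_f(C)|\le\varepsilon^{|C|}$. By assumption, $w_f(C)=w_g(C)$ whenever $C$ induces a tree.

For $t\in[0,1]$ and $\Lambda\subseteq\mathcal V$, put $w_t=(1-t)w_f+tw_g$ and
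$$\Xi_t(\Lambda)=\sum_{S\subseteq\Lambda}\ \prod_{C\text{ component of }S}w_t(C).$$
Different components use different labels. Hence $\Xi_0(\mathcal V)=\Xi_f(y)$ and $\Xi_1(\mathcal V)=\Xi_g(y)$.

Let $\bar C$ consist of $C$ and its neighbors, so that $|\bar C|\le(d+1)|C|$. A connected set of size $k$ can be visited by a walk of length $2(k-1)$ from any of its vertices. So at most $d^{2k}$ such sets contain a given run.

We claim that $\Xi_t(\Lambda)\ge\frac12\Xi_t(\Lambda\setminus\{v\})>0$ for all $v\in\Lambda$. Indeed,
$$\Xi_t(\Lambda)=\Xi_t(\Lambda\setminus\{v\})+\sum_{C:\ v\in C\subseteq\Lambda}w_t(C)\,\Xi_t(\Lambda\setminus\bar C).$$
By induction on $|\Lambda|$, we have $0<\Xi_t(\Lambda\setminus\bar C)\le2^{(d+1)|C|}\,\Xi_t(\Lambda\setminus\{v\})$. The last sum is thus at most $\sum_{k\ge1}(d^2\eta)^k\le1/2$ times $\Xi_t(\Lambda\setminus\{v\})$ in absolute value. This proves the claim.

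The claim gives
$$\Big|\frac d{dt}\log\Xi_t(\mathcal V)\Big|=\Big|\sum_C\big(w_g(C)-w_f(C)\big)\frac{\Xi_t(\mathcal V\setminus\bar C)}{\Xi_t(\mathcal V)}\Big|\le R:=2\sum_{C\text{ containing a cycle}}\eta^{|C|}.$$
Hence $|\log(\Xi_f(y)/\Xi_g(y))|\le R$ for all $y$.

By Lemma 1, the expected number of connected sets of size $k$ containing a cycle is at most $kd^{3k}$. So $\mathbb E R\le2\sum_kk4^{-k}<1$, and $R\le2$ with probability at least $1/2$.

When $R\le2$ and the auxiliary graph is connected, the two conditional error probabilities of any test sum to at least $e^{-2}-o(1)$. Therefore $\liminf e_n\ge e^{-2}/2>1/15$. ∎
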